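# Data pencils of arbitrary signals and the derivative orders needed for an image representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reis, Schmitz, and Worthmann found the Kronecker structure of the data pencil in the continuous-time fundamental lemma and derived an image representation from it. They assume a minimal system, a sufficiently smooth persistently exciting input, and a common jet length exceeding the lag. We determine the Kronecker structure for every square-integrable signal and all derivative orders, which may differ between channels. The pencil always parameterizes the smallest behavior that contains the signal and can be described with these orders. For exact, sufficiently exciting data from a possibly uncontrollable or improper system, we characterize when this behavior consists of the controllable part and the modes present in the data. We then prove a converse for controllable systems and smooth, sufficiently exciting data: whenever the pencil fails, the $L^2$ Gramian itself does not determine the system. In particular, suppose that a minimal system has $n$ states and $m$ inputs, the jet length $L$ is at most the lag, and the input is smooth and exciting of order $2(n+L)-1$. Then a family of different minimal systems of the same order and lag, with at least $2m$ parameters, produces exactly the same Gramian.

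**Key words.** continuous-time fundamental lemma, data pencil, Kronecker structure, image representation, identifiability

**MSC codes.** 93B05, 93B20, 93B30, 15A22

## 1. Introduction

By the fundamental lemma of Willems et al. [19], one sufficiently exciting trajectory can replace a model of a controllable discrete-time linear time-invariant (LTI) system. The discrete-time theory now covers uncontrollable systems [22] and includes necessary and sufficient conditions for identifiability [3, 10].

Continuous-time versions replace shifts by derivatives [9, 13, 14, 16]. Differentiation of the data can be avoided by filtering [11] or by modulating functions [21]. For controllable systems, the Hankel integral operators of [5] also accommodate nonsmooth inputs and give the behavior as the closure of a range. The version in [16] uses a finite matrix, the Gramian of the data and their first $L-1$ derivatives, together with a differential-algebraic equation (DAE). For a single output, this DAE was converted into an image representation in [11].

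The closest work to ours is that of Reis, Schmitz, and Worthmann [15]. They consider a minimal state-space system with $n$ states, lag $\ell$, and controllability indices $\nu_j$. For $L\ge \ell+1$ and an input in $H^{L+n-1}$ that is persistently exciting of order $L+n$, they show that the pencil of the DAE consists of a zero block and right singular blocks with indices $\nu_j+L-1$ [15, Thm. 3.3]. From this they obtain an image representation with column degrees $\nu_j$ [15, Thm. 4.1, Cor. 4.2].

We improve these results in three ways. First, we determine the Kronecker structure for an arbitrary $L^2$ signal and arbitrary derivative orders in the individual channels (Theorem 3.2). No system, excitation, smoothness, or lag bound is assumed. For a common jet length we also list all structures that occur (Proposition 3.3).

Second, we show that the pencil always yields an image representation with an added modal term (Theorem 4.1). For exciting data from a system that need not be controllable or proper, we give necessary and sufficient conditions for recovering its controllable part and the modes present in the data (Theorem 4.2).

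Third, we prove that for controllable systems no other use of the $L^2$ Gramian succeeds where the pencil fails (Theorem 5.1). This needs smooth data and excitation of order $2(n+L)-1$, where $L$ is the largest jet length. For a state-space system and a common jet length, the ambiguity persists even if the order and all observability indices are known. For unequal jet lengths, the competing systems may be improper or of another order. All results concern exact data.

Several ingredients are classical. The smallest behavior containing a signal is Willems' most powerful unfalsified model [18]. The passage between polynomial matrices and pencils is treated in [8], and the splitting into controllable and autonomous parts in [12]. Separate jet lengths for input and output already appear in [16]. Section 5 uses the calculus of quadratic differential forms [20], and its conclusion resembles the nonuniqueness in partial stochastic realization [2].

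Section 2 sets up the problem, Section 3 treats the Kronecker structure, and Section 4 the representation. Section 5 proves the converse, and Section 6 gives examples.

**Notation.** Let $\mathcal I=(t_0,t_1)$ be a bounded interval and $\partial$ the distributional derivative on it. *Smooth* means $C^\infty$ on $[t_0,t_1]$. Vertical stacking is written $\operatorname{col}$. For $R\in\mathbb R[s]^{p\times q}$, put $R^*(s)=R(-s)^\top$, let $\langle R\rangle$ be the module generated by its rows, and let $\ker R\subset\mathbb R[s]^q$ be its polynomial kernel. A *behavior* is a set
$$\mathfrak B(R)=\{v\in L^2(\mathcal I,\mathbb R^q): R(\partial)v=0\}.$$
The *annihilator* $\operatorname{Ann}$ of a signal, or of a set of signals, is the module of polynomial rows $r$ such that $r(\partial)$ vanishes on it. Matrices may be void.

## 2. Gramians with channelwise orders and problem statement

When the data come from a system, we write it as
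$$P(\partial)y=Q(\partial)u,\qquad P\in\mathbb R[s]^{p\times p},\quad Q\in\mathbb R[s]^{p\times m},\quad \det P\ne0, \tag{2.1}$$
with $m,p\ge1$. Its behavior $\mathfrak B=\mathfrak B([P\ \ {-Q}])$ consists of signals $\operatorname{col}(y,u)$ with $q=p+m$ channels, and its transfer function is $G=P^{-1}Q$. The input–output behavior of any state-space system with $n$ states has this form, with $G$ proper and $\deg\det P\le n$; see [12, Ch. 6] and [16, Sec. 2].

**Definition 2.1 (Persistency of excitation).** A signal $u\in L^2(\mathcal I,\mathbb R^m)$ is *persistently exciting of order $K$* if $\operatorname{Ann}u$ contains no nonzero row of degree less than $K$.

For $u\in H^{K-1}$ this is the notion of [13, 15, 16]. It also applies to nonsmooth inputs. For instance, a scalar step is persistently exciting of every order.

Fix orders $k=(k_1,\dots,k_q)\in\mathbb N_0^q$ and put $|k|=\sum_i k_i$ and $\kappa=\max_i k_i$. A *common jet length* $L$ means that all $k_i$ equal $L-1$. Let $\mathcal L_j(s)$ be the $j\times(j+1)$ pencil with $s$ on the diagonal and $-1$ on the superdiagonal. Define
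$$\Lambda_k(s)=\operatorname{diag}_i\big(\operatorname{col}(1,s,\dots,s^{k_i})\big),\qquad S(s)=sS_0-S_1=\operatorname{diag}_i\big(\mathcal L_{k_i}(s)\big).$$
Thus $S_0$ deletes the last entry of each channel and $S_1$ deletes the first. Let $\Pi$ select the first entry of each channel. Then $Sx=0$ if and only if $x=\Lambda_k\Pi x$. This holds for polynomial vectors and, with $s$ replaced by $\partial$, for distributions.

For $w\in L^2(\mathcal I,\mathbb R^q)$, let $z=\Lambda_k(\partial)w$ be its jet. Choose any inner product on the span of the entries of $z$, and let $\Gamma=(\langle z_i,z_j\rangle)_{i,j}$. Then
$$\Gamma c=0\iff c^\top z=0 . \tag{2.2}$$
If $w_i\in H^{k_i}$ for all $i$, we may take the $L^2$ Gramian used in [15],
$$\Gamma_k(w)=\int_{\mathcal I}zz^\top\,\mathrm dt .$$
For general $w$ we may take $\langle f,g\rangle=\int_{\mathcal I} f^{[\kappa]}g^{[\kappa]}\,\mathrm dt$, where $f^{[\kappa]}$ is the $\kappa$-fold primitive of $f$ orthogonal to all polynomials of degree less than $\kappa$. This Gramian is formed from integrals of $w$ alone.

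**The data pencil.** Set $\mathcal E=S_0\Gamma$ and $\mathcal F=S_1\Gamma$. As in [15], $s\mathcal E-\mathcal F=S(s)\Gamma$ is the *data pencil*. It describes the set
$$\mathfrak B_\Gamma=\{v\in L^2(\mathcal I,\mathbb R^q):\Lambda_k(\partial)v=\Gamma g\text{ for some distribution }g\},$$
since the defining equation is equivalent to $v=\Pi\Gamma g$ and $\partial\mathcal Eg=\mathcal Fg$. Only the range of $\Gamma$ matters here, as noted in [11, Rem. 3].

**Definition 2.2 (Admissible orders).** The vector $k$ is *admissible* for a behavior if that behavior equals $\mathfrak B(R)$ for some $R$ whose $i$th column has degree at most $k_i$ for every $i$.

A common jet length $L$ is admissible exactly when $L$ exceeds the lag.

**Problem statement.** We want the Kronecker structure of $s\mathcal E-\mathcal F$ and an explicit parameterization of $\mathfrak B_\Gamma$ for all $w$ and $k$. For data from (2.1), we ask when this parameterization recovers the system, and whether another method could recover it from $\Gamma_k(w)$ in the remaining cases.

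## 3. Structure of the data pencil of an arbitrary signal

### 3.1. Reduced bases and the kernel of the Gramian

We use three standard facts [6, 7, 12]. The first two follow from the Smith form. A polynomial matrix is *left prime* if it has full row rank at every $\lambda\in\mathbb C$.

**(A)** $\operatorname{Ann}\mathfrak B(R)=\langle R\rangle$. If $R$ has full row rank, then $\mathfrak B(R)$ is controllable if and only if $R$ is left prime.

**(B)** A basis matrix $M$ of $\ker R$ has full column rank at every $\lambda\in\mathbb C$. If $R$ is left prime, there are polynomial matrices $R^+,M^+$ with
$$RR^+=I,\qquad M^+M=I,\qquad R^+R+MM^+=I .$$
In that case $xM=0$ if and only if $x\in\langle R\rangle$, and $R(\partial)v=0$ if and only if $v=M(\partial)h$ with $h=M^+(\partial)v$.

The third fact involves shifted degrees [1]. For a polynomial row $r$ and column $v$, put
$$\deg_k r=\max_i(\deg r_i-k_i),\qquad \deg^k v=\max_i(\deg v_i+k_i)=\deg(\Lambda_kv).$$
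The leading coefficient $r_{\rm lc}$ collects the coefficients of $s^{\deg_kr+k_i}$ in the entries $r_i$. Likewise, $v_{\rm lc}$ collects those of $s^{\deg^kv-k_i}$ in the $v_i$. Coefficients of negative powers are zero. A family of rows or columns is *$k$-reduced* if its leading coefficients are linearly independent.

**(C)** Every module of polynomial rows or columns has a $k$-reduced basis, and the shifted degrees $\sigma_j$ of its elements are invariants of the module. A combination of the basis elements with polynomial coefficients $a_j$ has shifted degree $\max_j(\deg a_j+\sigma_j)$.

For $k=0$ this is the predictable degree property [6]. The general case follows by multiplying the $i$th entry by $s^{\kappa-k_i}$ for rows and by $s^{k_i}$ for columns.

Let $R$ have full row rank. The *$k$-indices* $\varepsilon_j$ of $\mathfrak B(R)$ are the shifted degrees of a $k$-reduced basis of $\ker R$. The $0$-indices are the *controllability indices* $\nu_j$. For a common jet length, $\varepsilon_j=\nu_j+L-1$. The *uncontrollable polynomial* $\chi$ is the product of the invariant factors of $R$.

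For a minimal state-space system, the $\nu_j$ are the usual controllability indices, and the row degrees of a $0$-reduced $R$ are the observability indices. Each list sums to $n$ [7].

Now fix $w\in L^2(\mathcal I,\mathbb R^q)$ and a $k$-reduced basis of $\operatorname{Ann}w$. Let $R_\Gamma$ consist of those basis rows whose shifted degree is at most zero. Denote their number by $\hat p$ and their shifted degrees by $\rho_1,\dots,\rho_{\hat p}$, and put
$$\hat m=q-\hat p,\qquad \delta=-\textstyle\sum_i\rho_i .$$
Let the columns of $U$ be a basis of $\operatorname{im}\Gamma$ and those of $Y^\top$ a basis of $\ker\Gamma$. Since $\Gamma$ is symmetric, $Yx=0$ if and only if $x\in\operatorname{im}U$.

**Lemma 3.1.** *We have $\dim\ker\Gamma=\delta+\hat p$, $\langle Y\Lambda_k\rangle=\langle R_\Gamma\rangle$, and $\mathfrak B_\Gamma=\mathfrak B(R_\Gamma)$. Among the behaviors that contain $w$ and for which $k$ is admissible, $\mathfrak B_\Gamma$ is the smallest.*

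*Proof.* The rows with $\deg_k\le0$ are exactly the rows $c^\top\Lambda_k$ with constant $c$. By (2.2), the map $c\mapsto c^\top\Lambda_k$ is a bijection from $\ker\Gamma$ onto $\{r\in\operatorname{Ann}w:\deg_kr\le0\}$. By (C), a basis of this vector space is obtained by multiplying the $i$th row of $R_\Gamma$ by $s^j$, $0\le j\le-\rho_i$. This proves the first two claims.

A signal $v\in L^2$ belongs to $\mathfrak B_\Gamma$ if and only if $Y\Lambda_k(\partial)v=0$, which gives the third. Finally, if $w\in\mathfrak B(R)$ and all rows of $R$ have $\deg_k\le0$, then $\langle R\rangle\subset\langle R_\Gamma\rangle$. ∎

### 3.2. Kronecker structure and its range

**Theorem 3.2.** *Let $w\in L^2(\mathcal I,\mathbb R^q)$ and $k\in\mathbb N_0^q$ be arbitrary. Let $\varepsilon_1,\dots,\varepsilon_{\hat m}$ be the $k$-indices of $\mathfrak B_\Gamma$, and let $J$ be the companion matrix of its uncontrollable polynomial $\chi$. Then the data pencil is strictly equivalent to*
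$$\operatorname{diag}\big(\mathcal L_{\varepsilon_1},\dots,\mathcal L_{\varepsilon_{\hat m}},\ sI-J,\ 0_{\delta\times(\delta+\hat p)}\big). \tag{3.1}$$
*In particular, it has no infinite elementary divisors, all its left minimal indices are zero, and each eigenvalue has one Jordan block. Moreover, $\operatorname{rank}\Gamma-\operatorname{rank}\mathcal E=\hat m$.*

*Proof.* By Lemma 3.1, the data pencil is strictly equivalent to $[\,SU\ \ 0\,]$ with $\delta+\hat p$ zero columns.

*Step 1: excluded blocks.* For $c\in\mathbb C^{|k|}$ put $f_c=c^\top S_0z$, so that $\partial f_c=c^\top S_1z$. By (2.2),
$$c^\top\mathcal E=0\iff f_c=0,\qquad c^\top(\lambda\mathcal E-\mathcal F)=0\iff\partial f_c=\lambda f_c .$$
Hence $c^\top\mathcal E=0$ implies $c^\top\mathcal F=0$, so no strictly equivalent pencil has a nonzero constant row. In the Kronecker form [17], this excludes the infinite blocks and the blocks $\mathcal L_\eta^\top$ with $\eta\ge1$.

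Suppose that $\lambda$ has two Jordan blocks. Their left eigenvectors give a two-dimensional space of vectors $c$ with $c^\top(\lambda\mathcal E-\mathcal F)=0$ on which $c\mapsto c^\top\mathcal E$ is injective. Then $\partial f=\lambda f$ has two independent solutions on $\mathcal I$, which is impossible. The regular part is therefore equivalent to $sI-J$ for some companion matrix $J$.

*Step 2: right minimal indices.* A polynomial vector $g$ satisfies $SUg=0$ if and only if $Ug=\Lambda_kv$ for a polynomial vector $v$. For given $v$, such a $g$ exists if and only if $Y\Lambda_kv=0$, that is, $R_\Gamma v=0$. Thus $Ug=\Lambda_kv$ defines a module isomorphism between $\ker(SU)$ and $\ker R_\Gamma$, with $\deg g=\deg^kv$. The leading coefficient of $\Lambda_kv$ is $v_{\rm lc}$ padded with zeros. So $0$-reduced bases of $\ker(SU)$ correspond to $k$-reduced bases of $\ker R_\Gamma$, and the right minimal indices of $SU$ are the $\varepsilon_j$.

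*Step 3: eigenvalues.* On $\mathbb R[s]^{1\times(|k|+q)}$, the maps $x\mapsto xU$ and $x\mapsto x\Lambda_k$ are surjective, with kernels $\langle Y\rangle$ and $\langle S\rangle$ by (B). Therefore
$$\mathbb R[s]^{1\times\operatorname{rank}\Gamma}/\langle SU\rangle\ \cong\ \mathbb R[s]^{1\times(|k|+q)}/(\langle S\rangle+\langle Y\rangle)\ \cong\ \mathbb R[s]^{1\times q}/\langle R_\Gamma\rangle .$$
Hence $SU$ and $R_\Gamma$ have the same nonconstant invariant factors, and $\det(sI-J)=\chi$.

Counting columns gives $\sum_j\varepsilon_j+\deg\chi=|k|-\delta$. This number is $\operatorname{rank}\mathcal E$, and the other $\delta$ rows of the Kronecker form are zero. Finally, $\operatorname{rank}\Gamma=|k|+q-\delta-\hat p=\operatorname{rank}\mathcal E+\hat m$. ∎

For a common jet length, the theorem captures every restriction on the structure.

**Proposition 3.3.** *Fix a common jet length $L$, integers $\varepsilon_1,\dots,\varepsilon_{\hat m}$ with $0\le\hat m\le q$, and a monic $\chi\in\mathbb R[s]$. They arise in Theorem 3.2 from some signal if and only if*
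$$\varepsilon_j\ge L-1\ \text{ for all }j,\qquad \textstyle\sum_j\varepsilon_j+\deg\chi\le q(L-1).$$
*The signal can be chosen smooth.*

*Proof.* Necessity follows from $\varepsilon_j=\nu_j+L-1$ and $\delta\ge0$. For the converse, put $\nu_j=\varepsilon_j-L+1$ and $n=\sum_j\nu_j+\deg\chi$, so that $n\le\hat p(L-1)$. We first find $R\in\mathbb R[s]^{\hat p\times q}$ of full row rank and degree at most $L-1$, with invariant factors $1,\dots,1,\chi$ and right minimal indices $\nu_j$. If $n=0$, take $R=[\,I\ \ 0\,]$.

For $n\ge1$ we use the existence theorem of [4]. It provides a real polynomial matrix of full row rank $\hat p$ and degree $g\ge1$ with prescribed invariant factors, right minimal indices, and multiplicities $0=\gamma_1\le\dots\le\gamma_{\hat p}$ at infinity, whenever the degrees of the factors, the indices, and the multiplicities sum to $\hat pg$. Take $g=\lceil n/\hat p\rceil\le L-1$. Let $\hat pg-n<\hat p$ of the $\gamma_i$ be one and the others zero.

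Write $R=T_1[\,\operatorname{diag}(1,\dots,1,\chi)\ \ 0\,]T_2$ with unimodular $T_1,T_2$. Let $\phi$ be an exponential polynomial whose annihilator is generated by $\chi$. Let $h_j(t)=(t-c_j)^{-1}$ with distinct $c_j>t_1$, and set
$$w=T_2^{-1}(\partial)\operatorname{col}(0,\dots,0,\phi,h_1,\dots,h_{\hat m}),$$
omitting $\phi$ if $\hat p=0$. If $a(\partial)\phi+\sum_j b_j(\partial)h_j=0$, then applying $\chi(\partial)$ and comparing poles gives $b_j=0$ for all $j$, so $\chi$ divides $a$. Thus $\operatorname{Ann}w=\langle R\rangle$. Since $\deg R\le L-1$, it follows that $\mathfrak B_\Gamma=\mathfrak B(R)$. ∎

## 4. Image representation and recovery of the system

### 4.1. From the pencil to an explicit parameterization

**Theorem 4.1 (Image representation with modes).** *Let $w\in L^2(\mathcal I,\mathbb R^q)$ and $k$ be arbitrary, and let $\nu_1,\dots,\nu_{\hat m}$ be the controllability indices of $\mathfrak B_\Gamma$. From $\Gamma$ one can construct $M\in\mathbb R[s]^{q\times\hat m}$ and $H\in\mathbb R^{q\times\deg\chi}$ such that*
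$$\mathfrak B_\Gamma=\big\{M(\partial)h+He^{Jt}c:\ h_j\in H^{\nu_j}(\mathcal I),\ c\in\mathbb R^{\deg\chi}\big\}. \tag{4.1}$$
*The trajectory determines $(h,c)$ uniquely. The matrix $M$ is a $0$-reduced basis of $\ker R_\Gamma$, so it has column degrees $\nu_j$ and full column rank at every $\lambda\in\mathbb C$.*

*Proof.* By the proof of Theorem 3.2, we can choose the basis $U=[\,U_1\ \ U_2\,]$ of $\operatorname{im}\Gamma$ so that constant row operations turn $SU$ into $\operatorname{diag}(\mathcal L_{\varepsilon_1},\dots,\mathcal L_{\varepsilon_{\hat m}},sI-J)$ followed by zero rows. Here $U_2$ belongs to the last block. The distributional solutions of $S(\partial)Ug=0$ are then
$$g=\operatorname{col}\big(\Lambda_\varepsilon(\partial)h,\ e^{Jt}c\big),$$
where $h$ and $c$ are free and are determined by $g$.

The relation $Ug=\Lambda_k(\partial)v$ is a bijection between these solutions and the distributional solutions of $R_\Gamma(\partial)v=0$. Each of the latter is thus uniquely of the form
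$$v=\widetilde M(\partial)h+He^{Jt}c,\qquad \widetilde M=\Pi U_1\Lambda_\varepsilon,\quad H=\Pi U_2 .$$
By Step 2 above, $\widetilde M$ is a $k$-reduced basis of $\ker R_\Gamma$. Unimodular column operations turn it into a $0$-reduced basis $M$ and change $h$ bijectively. For a common jet length, $M=\widetilde M$ will do.

It remains to show that $M(\partial)h\in L^2$ implies $h_j\in H^{\nu_j}$, the converse being clear. We follow the proof of [15, Cor. 4.2]. A left inverse of $M_{\rm lc}$ expresses each $h_j^{(\nu_j)}$ as an $L^2$ function plus a constant combination of the derivatives $h_l^{(i)}$, $i<\nu_l$. These lower derivatives therefore solve a first-order linear system with $L^2$ forcing and lie in $H^1$. Hence also $h_j^{(\nu_j)}\in L^2$. ∎

If $\chi=1$, the modal term is absent and $h=M^+(\partial)v$ is a flat output.

### 4.2. Exact conditions for recovery

Let $w=\operatorname{col}(y,u)\in\mathfrak B$ be a trajectory of (2.1). The controllable part $\mathfrak B_{\rm c}$ of $\mathfrak B$ is the behavior with annihilator
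$$\mathcal N=\{r\in\mathbb R[s]^{1\times q}:r\operatorname{col}(G,I)=0\}.$$
A single trajectory need not contain every uncontrollable mode. The natural target is therefore the smallest behavior $\mathfrak B_w$ containing both $\mathfrak B_{\rm c}$ and $w$. Its annihilator is $\mathcal N_w=\mathcal N\cap\operatorname{Ann}w$. We have $\mathfrak B_{\rm c}\subset\mathfrak B_w\subset\mathfrak B$, and all three coincide if $\mathfrak B$ is controllable.

Let $\mu$ be the least common denominator of the entries of $P^{-1}$, and define the polynomial matrix $W=\mu\operatorname{col}(G,I)$. The role of $\mu$ parallels that of the minimal polynomial in [22].

**Theorem 4.2.** *Let $w=\operatorname{col}(y,u)\in\mathfrak B$, with $u$ persistently exciting of order $1+\deg(\Lambda_kW)$. The following are equivalent:*

1. *$k$ is admissible for $\mathfrak B_w$;*
2. *$\mathfrak B_\Gamma=\mathfrak B_w$;*
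3. *$\operatorname{rank}\Gamma-\operatorname{rank}\mathcal E=m$.*

*They hold whenever $k$ is admissible for $\mathfrak B$. If they hold, the matrix $M=\operatorname{col}(M_y,M_u)$ of Theorem 4.1 satisfies $G=M_yM_u^{-1}$ and*
$$\mathfrak B_{\rm c}=\{M(\partial)h:h_j\in H^{\nu_j}(\mathcal I)\}.$$

*Proof.* Applying $(\mu P^{-1})(\partial)$ to (2.1) gives $\mu(\partial)w=W(\partial)u$. Each row $r=c^\top\Lambda_k$ of $R_\Gamma$ thus satisfies $(rW)(\partial)u=0$. Since $\deg(rW)\le\deg(\Lambda_kW)$, excitation forces $rW=0$. Hence $\langle R_\Gamma\rangle\subset\mathcal N_w$. The module $\mathcal N_w$ has rank $p$, because it lies between $\operatorname{Ann}\mathfrak B$ and $\mathcal N$.

The inclusion $\langle R_\Gamma\rangle\subset\mathcal N_w$ gives $\mathfrak B_w\subset\mathfrak B_\Gamma$, so 1 and 2 are equivalent by Lemma 3.1. By Theorem 3.2, condition 3 says that $\hat p=p$, which follows from 2. Conversely, if $\hat p=p$, then $\mathcal N_w/\langle R_\Gamma\rangle$ is a torsion module. It is contained in $\operatorname{Ann}w/\langle R_\Gamma\rangle$, which is free because the rows of $R_\Gamma$ are part of a basis of $\operatorname{Ann}w$. So it is zero, and 2 holds.

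If $k$ is admissible for $\mathfrak B$, then $\operatorname{Ann}\mathfrak B\subset\langle R_\Gamma\rangle\subset\mathcal N$, and again $\hat p=p$.

When $\hat p=p$, the rational kernel of $R_\Gamma$ is spanned by $\operatorname{col}(G,I)$. Hence $M=\operatorname{col}(G,I)M_u$ with $M_u$ nonsingular. A basis matrix of $\mathcal N$ is left prime and has the same kernel as $R_\Gamma$. The formula for $\mathfrak B_{\rm c}$ now follows from (B) and the regularity argument in Theorem 4.1. ∎

**Remark 4.3.** For a state-space system with $n$ states, $\deg(\Lambda_kW)\le\kappa+n$. Excitation of order $L+n$ therefore suffices for a common jet length $L$. If the system is minimal and $L$ exceeds its lag, then
$$\mathfrak B_\Gamma=\mathfrak B,\qquad\chi=1,\qquad\varepsilon_j=\nu_j+L-1,\qquad\delta=(L-1)p-n .$$
In this case (3.1) and (4.1) reduce to [15, Thm. 3.3, Cor. 4.2].

**Remark 4.4.** Suppose that the recorded inputs and outputs contain additive offsets, drifts, or sinusoids of any size, annihilated by an unknown scalar polynomial $\psi\neq0$ of degree at most $g$. The record then belongs to $\mathfrak B(\psi[P\ \ {-Q}])$, which has the same transfer function. Increase each entry of an admissible $k$ by $g$, and require $2g$ more orders of excitation of the recorded input. By Theorem 4.2, $M$ still represents $\mathfrak B_{\rm c}$ exactly.

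## 5. Necessity of admissible orders

The pencil uses only the range of $\Gamma$, whereas the entries of $\Gamma_k(w)$ carry more information. We now show that this additional information cannot make up for inadmissible orders. A *smooth family* is a $C^\infty$ map from a neighborhood of $0\in\mathbb R^d$ into a finite-dimensional space of polynomial matrices or smooth functions.

Let (2.1) be controllable, with $k$-indices $\varepsilon_j$ and $n=\sum_j\nu_j$. Let $\rho$ be the largest shifted degree in a $k$-reduced basis of $\operatorname{Ann}\mathfrak B$. If $k$ is not admissible, then $\rho\ge1$, and we set
$$d=\sum_{j=1}^m\min\{2\rho,\ \varepsilon_j+\rho+1\}\ \ge\ 2m. \tag{5.1}$$

**Theorem 5.1.** *Let (2.1) be controllable, and let $k$ be inadmissible for $\mathfrak B$. Let $w=\operatorname{col}(y,u)\in\mathfrak B$ be smooth, with $u$ persistently exciting of order $K\ge2(n+\kappa)+1$. Then there are smooth families $R_\tau$ and $w_\tau$, for $\tau$ near $0\in\mathbb R^d$, with $\mathfrak B(R_0)=\mathfrak B$, $w_0=w$, and the following properties:*

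1. *the behaviors $\mathfrak B(R_\tau)$ are controllable, of the form (2.1), and pairwise distinct;*
2. *$w_\tau\in\mathfrak B(R_\tau)$, and its input is persistently exciting of order $K$;*
3. *$\Gamma_k(w_\tau)=\Gamma_k(w)$.*

*If the jet length is common and $\mathfrak B$ comes from a minimal state-space system, then so does each $\mathfrak B(R_\tau)$, with the same state dimension and observability indices.*

### 5.1. A single equation

We begin with a lemma on lifting rows through a kernel basis.

**Lemma 5.2.** *Let $R$ be left prime and $k$-reduced, with shifted row degrees $\rho_i\le\rho$. Let $M$ be a $k$-reduced basis of $\ker R$ with degree vector $e$.*

1. *If $x_{\rm lc}$ is not in the row space of $R_{\rm lc}$, then $\deg_e(xM)=\deg_kx$.*
2. *Every row $\theta$ with $\deg_e\theta\le\rho$ equals $xM$ for some $x$ with $\deg_kx\le\rho$.*

*Proof.* Let $\sigma=\deg_kx$. The $j$th entry of $xM$ has degree at most $\sigma+e_j$, and its coefficient of $s^{\sigma+e_j}$ is the $j$th entry of $x_{\rm lc}M_{\rm lc}$. In particular, $R_{\rm lc}M_{\rm lc}=0$. The ranks of these two matrices sum to $q$, so the left kernel of $M_{\rm lc}$ is the row space of $R_{\rm lc}$. This proves 1.

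For 2, start with $x=\theta M^+$. If $\sigma>\rho$, then part 1 gives $x_{\rm lc}=cR_{\rm lc}$ for a constant row $c$. Subtracting $c\operatorname{diag}(s^{\sigma-\rho_i})R$ from $x$ lowers $\sigma$ and leaves $xM$ unchanged. Repeat until $\sigma\le\rho$. ∎

The next proposition is the core of the proof. It must allow unequal orders even when $k$ is a common jet length.

**Proposition 5.3.** *Let $e\in\mathbb N_0^{m+1}$, and let $r\in\mathbb R[s]^{1\times(m+1)}$ be left prime with $\deg_er=\rho\ge1$. Let $N$ be an $e$-reduced basis of $\ker r$ with degree vector $\varepsilon$, and put $\bar\varepsilon=\max_j\varepsilon_j$. Let $f=N(\partial)h$, where $h$ is smooth and*
$$X(\partial)h\ne0\quad\text{for every nonzero row $X$ with }\deg_\varepsilon X\le\bar\varepsilon. \tag{5.2}$$
*Then, with $d$ as in (5.1), there are smooth families $\theta_\tau$ and $f_\tau$ such that $\theta_0=0$, $f_0=f$, and*
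$$\deg_e\theta_\tau\le\rho,\qquad(r+\theta_\tau)(\partial)f_\tau=0,\qquad\Gamma_e(f_\tau)=\Gamma_e(f).$$
*No two of the rows $r+\theta_\tau$ are constant multiples of each other.*

*Proof.* In this proof, $\Lambda=\Lambda_e$, and $S_0,S_1$ refer to the orders $e$.

*Step 1: perturbed equations and trajectories.* Let $\mathcal P_\sigma$ be the space of rows $Z\in\mathbb R[s]^{1\times m}$ with $\deg_\varepsilon Z\le\sigma$. By Lemma 5.2, there is a vector space $\Theta$ of rows with $\deg_e\le\rho$ that $\theta\mapsto\theta N$ maps bijectively onto $\mathcal P_\rho$. Write $\Theta=\Theta_0\oplus\Theta_1$, where $\Theta_0$ is the preimage of $\mathcal P_{-\rho}$. Then
$$\dim\Theta_1=\sum_j\big(\varepsilon_j+\rho+1-\max\{\varepsilon_j-\rho+1,0\}\big)=d .$$

Choose a polynomial column $b$ with $rb=1$. For $\theta\in\Theta$ and smooth $\varphi$, put
$$N_\theta=(1+\theta b)N-b\,\theta N,\qquad f_{\theta,\varphi}=N_\theta(\partial)(h+\varphi).$$
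Since $(r+\theta)N_\theta=0$, we have $(r+\theta)(\partial)f_{\theta,\varphi}=0$. The derivative $v$ of $f_{\theta,\varphi}$ at $(0,0)$ in the direction $(\theta,\varphi)$ satisfies
$$v=N(\partial)\varphi+(N_\theta-N)(\partial)h,\qquad r(\partial)v=-(\theta N)(\partial)h. \tag{5.3}$$

*Step 2: boundary values.* We claim that the values
$$v_i^{(j)}(t_0),\quad v_i^{(j)}(t_1),\qquad 0\le j<e_i+\rho, \tag{5.4}$$
of $v=N(\partial)\varphi$ can be prescribed arbitrarily. A linear relation among the values at one endpoint, valid for all $\varphi$, is a row $x$ with $\deg_ex<\rho$ and $xN=0$. By (B), $x$ is a polynomial multiple of $r$, so $x=0$. Cutoff functions make the two endpoints independent, which proves the claim.

Call $v$ *clamped* if all values (5.4) vanish. For each $\theta$, we can thus choose $\varphi$ so that $v$ in (5.3) is clamped.

*Step 3: the equations to be solved.* For smooth $v$, let $\xi_i(v)=(S_0\Lambda(\partial)v)(t_i)$ and $\xi=\operatorname{col}(\xi_0,\xi_1)$. The product rule gives
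$$S_0\Gamma_e(v)S_1^\top+S_1\Gamma_e(v)S_0^\top=\xi_1(v)\xi_1(v)^\top-\xi_0(v)\xi_0(v)^\top. \tag{5.5}$$
Let $\mathcal H$ be the space of symmetric matrices $\Phi$ with $S_0\Phi S_1^\top+S_1\Phi S_0^\top=0$. Let $\pi$ be the orthogonal projection onto $\mathcal H$ for the trace inner product, and define
$$\Psi(\theta,\varphi)=\big(\pi\Gamma_e(f_{\theta,\varphi}),\ \xi(f_{\theta,\varphi})\big)\in\mathcal H\times\mathbb R^{2|e|}.$$
If $\Psi(\theta,\varphi)=\Psi(0,0)$, then $\Gamma_e(f_{\theta,\varphi})-\Gamma_e(f)$ lies in $\mathcal H$ by (5.5) and has zero projection. The two Gramians are then equal.

*Step 4: the derivative of $\Psi$ at $(0,0)$ is surjective on $\Theta_0\times C^\infty$.* Let $(\Phi,\alpha)\in\mathcal H\times\mathbb R^{2|e|}$ be orthogonal to its range. Then
$$2\int_{\mathcal I}(\Lambda(\partial)v)^\top\Phi\,\Lambda(\partial)f\,\mathrm dt+\alpha^\top\xi(v)=0 \tag{5.6}$$
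for every $v$ in (5.3) with $\theta\in\Theta_0$. Put $\Omega=\Lambda^*\Phi\Lambda$, so that $\Omega^*=\Omega$. If such a $v$ is clamped, integration by parts turns (5.6) into
$$\int_{\mathcal I}v^\top(\Omega N)(\partial)h\,\mathrm dt=0. \tag{5.7}$$

Taking $\theta=0$ and compactly supported $\varphi$ gives $(N^*\Omega N)(\partial)h=0$. The $(l,j)$ entry of $N^*\Omega N=(\Lambda N)^*\Phi(\Lambda N)$ has degree at most $\varepsilon_l+\varepsilon_j$. Hence $N^*\Omega N=0$ by (5.2). By (B), there is a polynomial row $Z$ with
$$\Omega N=r^*Z .$$
Fix an index $i$ with $\deg r_i=e_i+\rho$. The $(i,j)$ entry of $\Omega N$ has degree at most $e_i+\varepsilon_j$. Therefore $\deg Z_j\le\varepsilon_j-\rho$, that is, $Z\in\mathcal P_{-\rho}$.

Thus $Z$ is itself an available perturbation. Choose $\theta\in\Theta_0$ with $\theta N=Z$, and choose $\varphi$ so that $v$ is clamped. By (5.7), another integration by parts, and (5.3),
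$$0=\int_{\mathcal I}v^\top r^*(\partial)Z(\partial)h\,\mathrm dt=\int_{\mathcal I}\big(r(\partial)v\big)\big(Z(\partial)h\big)\,\mathrm dt=-\int_{\mathcal I}\big(Z(\partial)h\big)^2\,\mathrm dt .$$
Now (5.2) gives $Z=0$, so $\Omega N=0$ and $N^*\Omega=0$. Applying (B) twice yields $\Omega=\omega\,r^*r$ for a scalar polynomial $\omega$. But $\deg\Omega_{ii}\le2e_i$, whereas $\deg(r_i^*r_i)=2e_i+2\rho$. Hence $\Omega=0$.

Consider the block $(\Phi_{\beta\gamma})$ of $\Phi$ belonging to a pair of channels, indexed by derivative orders. Since $\Phi\in\mathcal H$, we have $\Phi_{\beta,\gamma+1}=-\Phi_{\beta+1,\gamma}$ whenever both entries exist. So $(-1)^\beta\Phi_{\beta\gamma}$ depends only on $\beta+\gamma$. The coefficient of $s^j$ in the corresponding entry of $\Omega$ is $\sum_{\beta+\gamma=j}(-1)^\beta\Phi_{\beta\gamma}$, a sum of equal terms. Thus $\Omega=0$ forces $\Phi=0$. Finally, (5.6) and Step 2 give $\alpha=0$.

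*Step 5: the family.* Choose a finite-dimensional subspace $\mathcal V\subset\Theta_0\times C^\infty$ on which the derivative is bijective. On $(\Theta_1\times\{0\})\oplus\mathcal V$, the map $\Psi$ is polynomial. The implicit function theorem gives a smooth map $\tau\mapsto(\vartheta_\tau,\varphi_\tau)\in\mathcal V$, defined near $0\in\Theta_1\cong\mathbb R^d$ and vanishing at $0$, such that
$$\Psi(\tau+\vartheta_\tau,\varphi_\tau)=\Psi(0,0).$$
Put $\theta_\tau=\tau+\vartheta_\tau$ and $f_\tau=f_{\theta_\tau,\varphi_\tau}$. By Step 3, the Gramians agree.

If $r+\theta_\tau=c(r+\theta_{\tau'})$, then $(1-c)r\in\Theta$. Since $rN=0$ and $\theta\mapsto\theta N$ is injective on $\Theta$, we get $c=1$. Comparing components in $\Theta_1$ gives $\tau=\tau'$. ∎

### 5.2. Reduction to a single equation

*Proof of Theorem 5.1.* Let $R=\operatorname{col}(R',r')$ be a $k$-reduced basis of $\operatorname{Ann}\mathfrak B$ whose last row satisfies $\deg_kr'=\rho$. Both $R$ and $R'$ are left prime. Let $M$ be a $k$-reduced basis of $\ker R$. By (B), $w=M(\partial)h$ with $h$ smooth.

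*Step 1: $h$ satisfies (5.2).* Let $MT$ be a $0$-reduced basis of $\ker R$, with $T$ unimodular. Its $l$th column has shifted degree at most $\nu_l+\kappa$, so (C) gives
$$\deg T_{jl}+\varepsilon_j\le\nu_l+\kappa .$$
No row of $T$ vanishes, hence $\bar\varepsilon\le n+\kappa$. The input block $V$ of $MT$ is nonsingular, because $MT=\operatorname{col}(G,I)V$. Also, $u=(VT^{-1})(\partial)h$.

Suppose that $X(\partial)h=0$ and $\deg_\varepsilon X\le\bar\varepsilon$. The row $\eta=XT\operatorname{adj}V$ satisfies
$$\eta(\partial)u=(\det V)(\partial)X(\partial)h=0 .$$
The $l$th entry of $XT$ has degree at most $\bar\varepsilon+\nu_l+\kappa$, and the $l$th row of $\operatorname{adj}V$ has degree at most $n-\nu_l$. Thus $\deg\eta\le2(n+\kappa)<K$. Excitation gives $\eta=0$, and so $X=0$.

*Step 2: elimination of $R'$.* Let $M'$ be a $k$-reduced basis of $\ker R'$, with degree vector $e\in\mathbb N_0^{m+1}$. Put $r=r'M'$. By Lemma 5.2, $\deg_er=\rho$. The last column of $R^+$ lies in $\ker R'$, so it equals $M'b$ for a polynomial column $b$. Then $rb=1$, and $r$ is left prime.

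Write $M=M'N$. Then $N$ is a basis of $\ker r$. By (C), its columns have $e$-shifted degrees $\varepsilon_j$. It is $e$-reduced because $M_{\rm lc}=M'_{\rm lc}N_{\rm lc}$. Proposition 5.3 therefore provides $\theta_\tau$ and $f_\tau$.

Applying Lemma 5.2 to a basis of the rows with $\deg_e\le\rho$, we obtain a linear map $\theta\mapsto\hat\theta$ with $\hat\theta M'=\theta$ and $\deg_k\hat\theta\le\rho$. Define
$$R_\tau=\operatorname{col}(R',\,r'+\hat\theta_\tau),\qquad w_\tau=M'(\partial)f_\tau .$$
Then
$$R_\tau M'=\operatorname{col}(0,\,r+\theta_\tau), \tag{5.8}$$
so $w_\tau\in\mathfrak B(R_\tau)$. The $j$th column of $\Lambda_kM'$ has degree $e_j$, hence $\Lambda_kM'=C\Lambda_e$ for a constant matrix $C$. It follows that
$$\Gamma_k(w_\tau)=C\Gamma_e(f_\tau)C^\top=C\Gamma_e(f_0)C^\top=\Gamma_k(w).$$

*Step 3: the remaining properties.* For small $\tau$, the entries of $r+\theta_\tau$ have no common zero. Indeed, an entry of $r$ of degree $e_i+\rho$ keeps its degree, so its zeros stay bounded as $\tau\to0$. Common zeros along a sequence $\tau\to0$ would then accumulate at a zero of $r$. Since $R'$ is left prime, (5.8) now shows that $R_\tau$ is left prime.

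If $\mathfrak B(R_\tau)=\mathfrak B(R_{\tau'})$, then (A) and (5.8) give $\langle r+\theta_\tau\rangle=\langle r+\theta_{\tau'}\rangle$. The two rows are then constant multiples of each other, so $\tau=\tau'$.

Write $R_\tau=[P_\tau\ \ {-Q_\tau}]$. Nonsingularity of $P_\tau$ is an open condition, as is positive definiteness of the input Gramian of jet length $K$. Both therefore hold for small $\tau$.

Finally, let the jet length be common and $G$ proper. Then $R$ is $0$-reduced, and its row degrees are the observability indices. For a $0$-reduced matrix $[P\ \ {-Q}]$, properness of $P^{-1}Q$ is equivalent to invertibility of the $P$-block of its leading coefficient matrix [7]. The perturbation does not exceed the row degrees, so for small $\tau$ this block stays invertible and the row degrees are unchanged. Hence $P_\tau^{-1}Q_\tau$ is a proper, row-reduced, coprime fraction. Its minimal realization has behavior $\mathfrak B(R_\tau)$, the same observability indices, and $n$ states. ∎

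**Corollary 5.4.** *Fix $n,m,p$ and a common jet length $L$. Consider all pairs consisting of a minimal state-space system with these dimensions and a smooth trajectory whose input is persistently exciting of order $2(n+L)-1$. The $L^2$ Gramian of such a pair determines its behavior within this class if and only if $L$ exceeds the lag of its system.*

*Proof.* Necessity follows from Theorem 5.1. If $L$ exceeds the lag, then condition 3 of Theorem 4.2 holds. This condition depends only on the Gramian, so it holds for every pair in the class with the same Gramian. The behavior of each such pair is therefore $\mathfrak B_\Gamma$. ∎

These results concern what the Gramian retains. The trajectory itself still determines the system in Corollary 5.4, through a Gramian with longer jets.

## 6. Examples

### 6.1. An uncontrollable system with a step input

On $\mathcal I=(-1,1)$, let $u$ be the unit step at $0$ and $y(t)=t+\max\{t,0\}$. This is a trajectory of an integrator with an unknown constant offset, $\ddot y=\dot u$. For $k=(2,1)$, the jet is $\operatorname{col}(y,1+u,\dot u,u,\dot u)$, whose entries satisfy exactly one linear relation. Hence $R_\Gamma=[\,s^2\ \ {-s}\,]$ and $\chi=s$. The $3\times5$ data pencil is strictly equivalent to $\operatorname{diag}(\mathcal L_2,\,s,\,0_{0\times1})$, and (4.1) can be taken as
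$$y=h,\qquad u=\dot h-c,\qquad h\in H^1(\mathcal I),\quad c\in\mathbb R .$$

### 6.2. Chains of masses

Consider an undamped chain of $N$ masses, with a force on the first mass and a position sensor on the last. Elimination gives $a(\partial)y=u$ with $\deg a=2N$, so $k=(2N,0)$ is admissible and no input derivative is needed. Theorem 4.2 uses a Gramian of size $2N+2$ and excitation of order $2N+1$. The corresponding numbers in [15] are $4N+2$ and $4N+1$.

Next consider the damped chain of [15, Sec. 5.2]. It has ten masses with displacements $x_i$, forces on masses $1,2$, and outputs $x_1,x_3,x_8,x_{10}$. As reported there, $n=20$ and the lag is $6$. With $\gamma=s/2+5$, $a=s^2+2\gamma$, and $b=s^2+\gamma$, eliminating $x_2$ and $x_9$ gives
$$(a^2-\gamma^2)(\partial)x_1-\gamma^2(\partial)x_3=a(\partial)u_1+\gamma(\partial)u_2,\qquad(ab-\gamma^2)(\partial)x_{10}=\gamma^2(\partial)x_8 .$$
Append these two rows to a kernel representation of degree $6$, and reduce the other rows by polynomial division. The output columns then have degrees at most $4,6,6,4$. Every annihilator $[\,r_y\ \ r_u\,]$ satisfies $r_u=-r_yG$, and the relative degree from $u_j$ to $x_i$ is at least $|i-j|+2$. The input columns thus have degrees at most $2$ and $3$.

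Hence $k=(4,6,6,4,2,3)$ is admissible. The Gramian has size $31$ instead of $42$, and excitation of order $24$ suffices instead of $27$. Lowering the common jet length from $7$ to $6$, by contrast, destroys identifiability. By Theorem 5.1, every smooth trajectory with input exciting of order $51$ then shares its Gramian with trajectories of a four-parameter family of minimal systems with $20$ states and lag $6$.

## References

[1] B. Beckermann, G. Labahn, and G. Villard, *Normal forms for general polynomial matrices*, J. Symbolic Comput., 41 (2006), pp. 708–737.

[2] C. I. Byrnes and A. Lindquist, *On the partial stochastic realization problem*, IEEE Trans. Automat. Control, 42 (1997), pp. 1049–1070.

[3] M. K. Camlibel and P. Rapisarda, *Beyond the fundamental lemma: from finite time series to linear system*, arXiv:2405.18962, 2024.

[4] F. De Terán, F. M. Dopico, and P. Van Dooren, *Matrix polynomials with completely prescribed eigenstructure*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 302–328.

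[5] F. A. Engeln, M. Zagórowska, and J.-W. van Wingerden, *Data-driven representation of continuous-time linear time-invariant behaviors via Hankel integral operators*, arXiv:2611.09530, 2026.

[6] G. D. Forney, Jr., *Minimal bases of rational vector spaces, with applications to multivariable linear systems*, SIAM J. Control, 13 (1975), pp. 493–520.

[7] T. Kailath, *Linear Systems*, Prentice-Hall, 1980.

[8] M. Kuijper, *First-Order Representations of Linear Systems*, Birkhäuser, 1994.

[9] V. G. Lopez, M. A. Müller, and P. Rapisarda, *An input-output continuous-time version of Willems' lemma*, IEEE Control Syst. Lett., 8 (2024), pp. 916–921.

[10] I. Markovsky and F. Dörfler, *Identifiability in the behavioral setting*, IEEE Trans. Automat. Control, 68 (2023), pp. 1667–1677.

[11] A. Othmane, P. Schmitz, K. Worthmann, and K. Flaßkamp, *A data-based image representation for continuous-time LTI systems*, arXiv:2601.21606, 2026.

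[12] J. W. Polderman and J. C. Willems, *Introduction to Mathematical Systems Theory: A Behavioral Approach*, Springer, 1998.

[13] P. Rapisarda, M. K. Camlibel, and H. J. van Waarde, *A persistency of excitation condition for continuous-time systems*, IEEE Control Syst. Lett., 7 (2023), pp. 589–594.

[14] P. Rapisarda, M. K. Camlibel, and H. J. van Waarde, *A "fundamental lemma" for continuous-time systems, with applications to data-driven simulation*, Systems Control Lett., 179 (2023), 105603.

[15] T. Reis, P. Schmitz, and K. Worthmann, *From data pencils to image representations of continuous-time LTI systems*, arXiv:2611.27276, 2026.

[16] P. Schmitz, T. Faulwasser, P. Rapisarda, and K. Worthmann, *A continuous-time fundamental lemma and its application in data-driven optimal control*, Systems Control Lett., 194 (2024), 105950.

[17] P. Van Dooren, *The computation of Kronecker's canonical form of a singular pencil*, Linear Algebra Appl., 27 (1979), pp. 103–140.

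[18] J. C. Willems, *From time series to linear system, Part II: Exact modelling*, Automatica, 22 (1986), pp. 675–694.

[19] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, *A note on persistency of excitation*, Systems Control Lett., 54 (2005), pp. 325–329.

[20] J. C. Willems and H. L. Trentelman, *On quadratic differential forms*, SIAM J. Control Optim., 36 (1998), pp. 1703–1749.

[21] A. Wolski, B. Chu, and P. Rapisarda, work on a continuous-time fundamental lemma with modulating functions, 2026, cited here as described in [5, 15].

[22] Y. Yu, S. Talebi, H. J. van Waarde, U. Topcu, M. Mesbahi, and B. Açıkmeşe, *On controllability and persistency of excitation in data-driven control: Extensions of Willems' fundamental lemma*, in Proc. IEEE Conf. Decision and Control, 2021, pp. 6485–6490.
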